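# Re-voting in Scoring Elimination Rules: Markov Equilibrium Winners Are NEXP-Complete with Three Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Many elections remove the lowest scoring candidate and then let everybody vote again. We ask who can win such an election when a fixed number of voters are strategic and the rest are sincere. Votes are unweighted, ties are broken in a given order, and the number of candidates is unbounded. Our solution concept is pure Markov perfect equilibrium with undominated ballots in every round. For every scoring rule with nonconstant, efficiently computable vectors, deciding whether a given candidate wins in some equilibrium is NEXP-complete with three strategic voters. The problem therefore has no polynomial time algorithm, whether or not P equals NP. For veto and Borda, two strategic voters are enough. For plurality, the problem with two strategic voters is PSPACE-complete.

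## Introduction

Committees often choose a winner by voting repeatedly and dropping one candidate each time. A strategic member of such a committee has to look ahead. The effect of dropping a candidate depends on the later rounds, and these depend on what the other strategic members will do.

Computational complexity has long been proposed as an obstacle to strategic voting (Bartholdi, Tovey and Trick 1989), and elimination is a good source of it. It is NP-hard for one voter to manipulate STV (Bartholdi and Orlin 1991) or the rules of Nanson and Baldwin (Narodytska, Walsh and Xia 2011). Davies, Narodytska and Walsh (2012) added Coombs' rule and the elimination versions of veto and of truncated scoring rules. They also observed that a fresh ballot in each round gives a manipulator more power. They closed by asking about the equilibria of the resulting game and the cost of computing them.

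We answer the computational question for elections in which $k$ manipulators vote alongside sincere voters. We use the kind of equilibrium that Bag, Sabourian and Winter (2009) studied for these procedures. Strategies are pure and depend only on which candidates remain, and nobody casts a dominated ballot. Deciding whether a given candidate wins in some equilibrium has the following complexity.

| Base rule | $k=2$ | any fixed $k\ge3$ |
|---|---|---|
| plurality | PSPACE-complete | NEXP-complete |
| veto, Borda | NEXP-complete | NEXP-complete |
| any scoring rule with nonconstant, efficiently computable vectors | PSPACE-hard | NEXP-complete |

The NP-hardness results above give no protection if P = NP. NEXP-hardness needs no such assumption. As far as we know, this is the first unconditional intractability result for strategic voting under a rule used in practice. For $k\ge3$, our reduction does not even look at the scoring vectors: the same election works for all of them.

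The source of the hardness is that elimination destroys information. Many histories lead to the same set of candidates, and the manipulators must behave alike after all of them. We arrange for exponentially many sets to have two possible equilibrium winners each. An equilibrium then contains a truth assignment to exponentially many variables, and the earlier rounds check exponentially many clauses against it.

## Background

A *scoring rule* $X$ has a vector $s_1\ge\dots\ge s_r$ for each number $r\ge2$ of candidates. A ballot gives $s_i$ points to the candidate in position $i$. Throughout, we assume that $s_1>s_r$ and that the vector is rational and computable in time polynomial in $r$. We normalize so that $s_1=1$ and $s_r=0$. Vectors for different $r$ need not be related.

An *election* consists of a set $C$ of $m$ candidates, an explicit list of sincere voters, $k$ manipulators, and a tie-breaking order. Every voter has a strict ranking of $C$, and these rankings are commonly known. Following Davies, Narodytska and Walsh (2012), we write $sequential(X)$ for the following procedure. In each round, the voters simultaneously rank the set $S$ of remaining candidates. Sincere voters report their true ranking of $S$, and manipulators report any ranking. The candidate with the lowest total is eliminated. Among tied candidates, the earliest in the tie-breaking order goes. The last candidate left wins.

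**Example 1.** With the plurality vectors $(1,0,\dots,0)$, each voter names a candidate to keep. This is the exhaustive ballot. With the veto vectors $(1,\dots,1,0)$, each voter names a candidate to drop. With equally spaced scores, we get Baldwin's rule with re-voting.

A set $S$ is *reachable* if some sequence of ballots by the manipulators leads to it. A *Markov profile* specifies $k$ ballots for each reachable set with at least two candidates. It determines the eventual winner $W(S)$ from each such set. In the *stage game* at $S$, each manipulator picks a ballot, and the outcome is $W(S\setminus\{c\})$, where $c$ is the candidate that these ballots eliminate.

A ballot is *dominated* if some other ballot is never worse for its owner and is sometimes better. A *solution* of a stage game is a pure Nash equilibrium in undominated ballots. An *equilibrium* is a Markov profile that plays a solution at every reachable set. By the one-shot deviation principle, it is subgame perfect.

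The problem EQUILIBRIUM WINNER asks whether $W(C)=p$ in some equilibrium, given an election and a candidate $p$.

**Lemma 1.** *For every scoring rule and fixed $k$, EQUILIBRIUM WINNER is in NEXP.*

**Proof:** Guess $k$ ballots for each of the at most $2^m$ sets. Each stage game has at most $(m!)^k$ ballot profiles. In exponential time we can thus find the reachable sets, compute $W$, and check every stage game. ∎

We prove hardness in three steps. We first make an elimination process run a program. We then reproduce this process under an arbitrary scoring rule. Finally, we let the manipulators make the program's choices.

## Elimination as Computation

A *program* acts on a set $Y$ of $R$ *flags*, all initially present. It is a sequence of instructions of three kinds.

- $\mathrm{NAND}(c;a,b)$, where $c\notin\{a,b\}$, removes $c$ iff $a$ and $b$ are both present. It *writes* $c$ and *reads* $a$ and $b$. We allow $a=b$.
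- $\mathrm{CHOOSE}(e_0,e_1,e_2)$ removes exactly one of three distinct *choice flags*. It writes all three.
- $\mathrm{CLEAR}(A)$, where $A\ne\emptyset$, removes the flags of $A$ that are still present.

We require three things of a program.

1. Each flag is written at most once and cleared at most once. A flag that is written is not read or cleared before then.
2. Each $\mathrm{CHOOSE}(e_0,e_1,e_2)$ is followed by $\mathrm{NAND}(\hat e_i;e_i,e_i)$ for $i=0,1,2$. The $e_i$ are read nowhere else. All six flags are cleared by one instruction, which precedes any later CHOOSE.
3. Every run ends with exactly one flag present.

The flag $\hat e_i$ survives its NAND iff $e_i$ was chosen for removal. Let $\pi$ be the permutation that sends $e_i$ to $e_{i+1}$ and $\hat e_i$ to $\hat e_{i+1}$, modulo 3, in every CHOOSE at once. It fixes everything else. We may assume that $R$ exceeds any given constant, by adding unused flags and clearing them at the end.

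Given an antisymmetric integer matrix $M$ on $C$, let
$$\sigma(c,S)=\sum_{d\in S}M(c,d).$$
The *$M$-process* starts from $C$ and repeatedly removes any candidate that minimizes $\sigma(\cdot,S)$.

We will have $C=Y\cup U$, where $U$ is an ordered set of auxiliary candidates. Call $S$ *admissible* if $S\cap U$ is a final segment of $U$, and either $|S\cap U|\ge R^4$ or $|S\cap Y|\le1$.

**Lemma 2.** *From a program we can construct $U$ and $M$ in polynomial time, with $m=\Theta(R^4)$ and all entries of $M$ of size $O(m)$, so that the following hold.*

*(a) The $M$-process executes the program on $Y$ and ends with the program's last flag. Each CHOOSE occupies one round, in which the minimizers are exactly $e_0,e_1,e_2$. The set $S\cap U$ in that round is the same in every run.*

*(b) Every set arising in the process is admissible.*

*(c) $M(\pi e,\pi d)=M(e,d)$ for every choice flag $e$ and every $d\in C$.*

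**Proof:** The program has at most $2R$ instructions. Append $R^4$ idle instructions $\mathrm{CLEAR}(\emptyset)$. We first allow each candidate a bias $w(c)$ and work with the score $w(c)+\sigma(c,S)$. Whenever we set an entry of $M$, we set the opposite entry by antisymmetry. All other entries are zero.

*Flags.* Every flag has bias 5. For each $\mathrm{NAND}(c;a,b)$, subtract 2 from $M(c,a)$ and then 2 from $M(c,b)$. Let $\rho(c)$ be twice the number of times $c$ is read, counted with multiplicity. The other flags contribute between $-4$ and $\rho(c)\le4R$ to the score of $c$.

*Clocks.* Instruction $j$ gets two *clocks* $\alpha_j,\beta_j$ and the following parameters.

| Instruction $j$ | $A_j$ | $D_j$ | $\gamma_j$ |
|---|---|---|---|
| $\mathrm{NAND}(c;a,b)$ | $\{c\}$ | $\rho(c)+2$ | $-D_j$ |
| $\mathrm{CHOOSE}(e_0,e_1,e_2)$ | $\{e_0,e_1,e_2\}$ | $10$ | $-3D_j$ |
| $\mathrm{CLEAR}(A)$ | $A$ | $4R+6$ | $0$ |

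For $c\in A_j$, set $M(c,\alpha_j)=D_j$ and $M(c,\beta_j)=-D_j$. Order the clocks $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$, and let $K=(R+3)(4R+6)$. If $t'$ directly follows $t$, set $M(t',t)=K$. Give every clock but the last a bias of $K$, and add $\gamma_j$ to the bias of $\beta_j$.

Suppose the remaining clocks form a final segment. The terms in $K$ contribute 0 to the first of them and $K$ to each later one. Every later clock thus has score at least 1. Every flag also has score at least 1, with one exception: when $\beta_j$ is the first clock, the flags of $A_j$ lose $D_j$ points.

Assume inductively that the first $j-1$ instructions have been executed and that $\alpha_j$ is the first clock. Its score is $-D_j|A_j\cap S|\le0$, so it is removed. Now $\beta_j$ has score $D_j|A_j\cap S|+\gamma_j$. There are three cases.

- *NAND.* The flags that read $c$ have not yet been written, so they are all present. Hence $c$ has score $3-2[a\in S]-2[b\in S]$, and $\beta_j$ has score 0. If $a$ and $b$ are both present, $c$ is removed, and then $\beta_j$ is removed with score $-D_j$. Otherwise $\beta_j$ is removed at once.
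- *CHOOSE.* Each $e_i$ has score $5+4-10=-1$, and $\beta_j$ has score 0. Once one $e_i$ is removed, $\beta_j$ has score $-10$ and goes next.
- *CLEAR.* The remaining flags of $A$ have score at most $-1$, and $\beta_j$ has score at least 0. These flags are removed in some order. Then $\beta_j$ is removed with score 0.

This completes the induction.

*Removing the biases.* Choose an integer $\Gamma=O(R^4)$ that bounds both the number of candidates so far and every sum $|w(c)|+\sum_d|M(c,d)|$. Add candidates $y$ and $z$. For every old candidate $c$, set
$$M(c,y)=w(c)-10\Gamma,\qquad M(c,z)=1,\qquad M(z,y)=25\Gamma .$$
While $y$ and $z$ remain, $\sigma(c,S)$ is the old score of $c$ plus $1-10\Gamma$. It therefore lies between $1-11\Gamma$ and $1-9\Gamma$. The score of $z$ is at least $24\Gamma$. The score of $y$ is at least $-7\Gamma$ if two or more old candidates remain, and at most $-14\Gamma$ if one remains. The old process thus runs to its end. Then $y$ is removed, and then $z$.

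Let $U$ consist of the clocks followed by $y$ and $z$. We have proved (a). For (b), at least $R^4$ clocks remain until the idle instructions begin, and only one flag remains from then on. For (c), the three flags of a CHOOSE have identical entries against $U$, and the only other nonzero entry of $e_i$ is $M(e_i,\hat e_i)=4$. ∎

## Arbitrary Scoring Rules

Borda scores are sums of pairwise margins, so they can express $\sigma$ directly. We show that every scoring rule can express it approximately. The reason is that swapping two neighbours at a uniformly random position transfers $1/(r-1)$ points on average, whatever the vector.

Take a uniformly random ranking of $C$ in which $a$ is directly above $b$, and restrict it to $S$. Let $\mu_{ab}(c,S)$ be the expected number of points that $c$ receives. We need a short list of rankings that imitates this distribution on all of the exponentially many admissible sets. The idle clocks make this possible.

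**Lemma 3.** *In deterministic polynomial time we can construct lists of rankings $Q_{ab}$, one for each ordered pair of distinct candidates and all of the same length, with the following properties. Every ranking in $Q_{ab}$ has $a$ directly above $b$, and swapping $a$ and $b$ throughout gives $Q_{ba}$. For every scoring rule, admissible $S$ and $c\in S$, the average points of $c$ in $Q_{ab}$ restricted to $S$ are*
$$\mu_{ab}(c,S)+O(m^{-5}).$$
*The implied constant is absolute.*

**Proof:** Take a prime $q$ between $m^7$ and $2m^7$. We give each candidate a *key* in $\{0,\dots,q-1\}$, with $a$ and $b$ sharing one key, and sort by key. Equal keys are sorted in a fixed order in which $a$ and $b$ are adjacent. The two orientations of this pair give $Q_{ab}$ and $Q_{ba}$.

Suppose first that the keys are independent and uniform. Two of them collide with probability at most $m^2/q\le m^{-5}$. If none collide, we have the distribution that defines $\mu_{ab}$. We now remove the randomness in two steps.

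*Step 1: the flags.* Let $Y'=Y\setminus\{a,b\}$. Draw the keys of $Y'$ by evaluating a random polynomial of degree at most 20 over $\mathbb F_q$ at distinct points. These keys are uniform and 21-wise independent, so the bound on collisions still holds. We claim that the expected points of $c$ change by $O(m^{-5})$.

If $|S\cap Y|\le1$, the distribution of the keys on $S$ has not changed. Otherwise $|S\cap U|\ge R^4$. Condition on the keys of $c$ and $a$, and let $\theta$ be the key of $c$ divided by $q$. Barring collisions, the position of $c$ in $S$ is $j+Z+N$, where:

- $j$ is fixed and accounts for $a$, $b$ and $c$;
- $Z$ counts the members of $(S\cap U)\setminus\{a,b,c\}$ with a smaller key than $c$;
- $N$ counts the members of $S\cap Y'$ with a smaller key than $c$.

The variable $Z$ is binomial with parameter $\theta$ and is independent of $N$. It suffices to compare the two expectations of $g(N)$, where $g(x)=\mathbb E\,s_{j+Z+x}$. Here we extend $s$ by zero to all integers. We will use only that its values lie in $[0,1]$. We may therefore assume $\theta\le1/2$, by counting the complementary candidates if necessary. The case $\theta=0$ is trivial.

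Let $\nabla$ be the forward difference operator. Newton's formula gives
$$\Bigl|g(N)-\sum_{i<20}\binom Ni\nabla^ig(0)\Bigr|\le\binom N{20}\sup|\nabla^{20}g| .$$
For $i\le20$, the expectation of $\binom Ni$ is the same in both distributions, and is at most $(R\theta)^i$. The two expectations of $g(N)$ thus differ by at most $2(R\theta)^{20}\sup|\nabla^{20}g|$.

Write $Z$ as a sum of 20 independent binomials with $n=\lfloor(R^4-3)/20\rfloor$ trials each, plus an independent remainder. The mass function of each of the 20 is unimodal with maximum at most $(n\theta(1-\theta))^{-1/2}$. Its first difference thus has $\ell_1$ norm at most twice this value. Applying one difference to each factor of the convolution gives
$$\sup|\nabla^{20}g|\le\Bigl(\frac2{\sqrt{n\theta(1-\theta)}}\Bigr)^{20}.$$
Since $\theta\le1-\theta$, the error is at most $2(2R/\sqrt n)^{20}=O(R^{-20})=O(m^{-5})$.

*Step 2: the other candidates.* Let $V=C\setminus Y'$. As $S$ ranges over admissible sets, $S\cap V$ takes at most $4(m+1)$ values. For each such value, each $c\in C$, each key $u$, each $j\in\{0,\dots,m-1\}$ and each orientation of $a,b$, consider this event:

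> Exactly $j$ members of $(S\cap V)\setminus\{c\}$ would precede $c$ if its key were $u$, and, in case $c\in V$, its key is $u$.

These events depend only on the keys of $V$. Let $J$ be a polynomial bound on their number. Their probabilities, conditioned on any partial assignment of keys, can be computed in polynomial time. Indeed, once we fix the key of $a$, each count is a sum of independent indicators.

Let $\delta=m^{-6}/q$, and draw $\lceil J/\delta^2\rceil$ independent assignments of keys to $V$. Sum, over all the events, the squared difference between frequency and probability. This sum has expectation at most $\delta^2$. Its conditional expectations can be computed from the conditional probabilities of the events. We can therefore fix the keys one at a time without increasing the expectation. This gives a list of assignments in which every frequency is within $\delta$ of the corresponding probability.

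Combine each assignment in this list with each of the $q^{21}$ polynomials. The average points of $c$ are a linear combination of at most $qm$ event frequencies. The coefficients lie in $[0,1]$ and do not depend on the keys of $V$. This step thus adds an error of at most $qm\delta=m^{-5}$. ∎

An approximation is enough in rounds whose result is forced. In a CHOOSE, single ballots must be decisive, so we need exact scores. We obtain them from the symmetry $\pi$.

**Lemma 4.** *Fix $k$, and assign handicaps $h_0,h_1,h_2\in\{0,\dots,k+1\}$ to each CHOOSE of a program. In polynomial time we can construct sincere voters on $C$ such that the following hold for every scoring rule.*

*(a) Whatever the $k$ manipulators do, the election follows a run of the $M$-process.*

*(b) In a CHOOSE round, the sincere total of $e_i$ is exactly $H-h_i$, where $H$ does not depend on $i$.*

**Proof:** Let $P_{ab}$ be the concatenation of the three lists $\pi^{-i}Q_{\pi^ia,\pi^ib}$ for $i=0,1,2$. Since $\pi$ preserves admissibility, these lists have all the properties in Lemma 3. As multisets, they also satisfy $\pi P_{ab}=P_{\pi a,\pi b}$. By repeating the lists, we may assume that their common length $L$ exceeds $2m(k+9(k+1)R)$.

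Let $B=\max|M(a,b)|=O(m)$. The *main block* of voters consists of $B+M(a,b)$ copies of $P_{ab}$ for each ordered pair $(a,b)$. Let $t_{ab}(c,S)$ be the total points of $c$ in $P_{ab}$ restricted to $S$. Swapping two neighbours changes only their own points, and does so only if both are in $S$. The total of $c$ in the main block is therefore exactly
$$B\sum_{(a,b)}t_{ab}(c,S)+\sum_{d\in S\setminus\{c\}}M(c,d)\bigl(t_{cd}(c,S)-t_{dc}(c,S)\bigr).\tag{1}$$

Let $S$ be admissible with $|S|=r$. Replacing each $t_{ab}$ by $L\mu_{ab}$ changes (1) by $O(LBm^2m^{-5})=O(Lm^{-2})$. For large $R$ this is less than $L/(4m)$.

After the replacement, the first sum does not depend on $c$. This is because every ranking has $m-1$ adjacent pairs, so mixing over all $(a,b)$ gives the uniform distribution. For the second sum, the position of $c$ in $S\setminus\{d\}$ is uniform, and so
$$\mu_{cd}(c,S)-\mu_{dc}(c,S)=\frac1{r-1}\sum_{i=1}^{r-1}(s_i-s_{i+1})=\frac1{r-1}.$$
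Up to a term common to all candidates, (1) is thus within $L/(4m)$ of $L\sigma(c,S)/(r-1)$. As $\sigma$ is an integer, every non-minimizer of $\sigma$ leads every minimizer by at least $L/(2m)$.

In a CHOOSE round, the six flags belonging to any CHOOSE are either all present or all absent. Hence $\pi S=S$. We also have $t_{\pi a,\pi b}(\pi c,\pi S)=t_{ab}(c,S)$. By Lemma 2(c), expression (1) has the same value for $e_0$, $e_1$ and $e_2$.

It remains to add the handicaps. For each unit of handicap on a flag $e_i$, take a ranking $v$ with $e_i$ first and $\hat e_i$ last. Add the three voters $v,\pi v,\pi^2v$. This preserves the tie in every CHOOSE round. Now swap $e_i$ and $\hat e_i$ in $v$ alone. In any CHOOSE round these two flags are both present or both absent, so no other candidate's points change. In its own CHOOSE round, $e_i$ loses exactly one point. This proves (b).

We have added at most $9(k+1)R$ voters. Together with the manipulators, they cannot close a gap of $L/(2m)$. Part (a) follows by induction over the rounds, using Lemma 2(b). ∎

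## Strategic Rounds

We use two kinds of CHOOSE round. In both, we describe a ballot by the points $(x_0,x_1,x_2)$ that it gives to $e_0,e_1,e_2$, and we subtract $H$ from all totals.

A *gate* has handicaps $(k+1,1,0)$, with $e_1$ before $e_0$ in the tie-breaking order. For candidates $a$ and $b$, define
$$G(a,b)=\begin{cases}b&\text{if every manipulator prefers $b$ to $a$,}\\ a&\text{otherwise.}\end{cases}$$

**Lemma 5.** *A gate eliminates $e_0$ or $e_1$. Suppose these lead to winners $a$ and $b$ respectively. Then the stage game has a solution, and every solution has outcome $G(a,b)$.*

**Proof:** The total of $e_0$ is at most $-1$, that of $e_1$ is at least $-1$, and that of $e_2$ is at least 0. Say that a ballot *consents* if $x_0=1$ and $x_1=0$. Then $e_1$ is eliminated if all $k$ ballots consent, and $e_0$ is eliminated otherwise.

The case $a=b$ is trivial. Otherwise, the undominated ballots of a manipulator who prefers $b$ are those that consent. The undominated ballots of one who prefers $a$ are those that do not. Each of these ballots is a best response to everything, and together they give $G(a,b)$. ∎

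A *fork* has handicaps $(k-1,0,1)$. Its tie-breaking order is $e_1,e_0,e_2$ if $k\ge3$, and $e_0,e_1,e_2$ if $k=2$.

**Lemma 6.** *Suppose that $k\ge3$, or that $k=2$ and the current vector has $s_2>0$. Suppose that eliminating $e_0,e_1,e_2$ at a fork leads to winners $F,T,\bot$ respectively, and that every manipulator has $T\succ F\succ\bot$. Then the stage game has a solution with outcome $T$ and a solution with outcome $F$.*

**Proof:** Let $u=s_2$ and $v=s_{r-1}$.

Let $k-1$ manipulators cast $(1,0,u)$ and let one cast $(u,0,1)$. The totals are $(u,0,(k-1)u)$. Under either hypothesis, $e_1$ is eliminated and the outcome is $T$. Replace the ballots, one at a time, by undominated ballots that are never worse. The outcome stays $T$. As this is everyone's favourite, we have a solution.

Next let every manipulator cast $b=(0,v,1)$. The totals are $(1-k,kv,k-1)$, so the outcome is $F$. After one deviation, $e_0$ has at most $2-k$ points and $e_1$ has at least 0. Hence $e_1$ is not eliminated, using the tie-breaking order when $k=2$. This is therefore a Nash equilibrium.

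To see that $b$ is undominated, suppose the other manipulators all cast $(1,u,0)$. A ballot $x$ then gives the totals
$$\bigl(x_0,\ (k-1)u+x_1,\ x_2-1\bigr).$$
The ballot $b$ avoids $\bot$, since $e_0$ and $e_2$ tie and $e_0$ is earlier. If $x_2<1$, then $e_2$ is eliminated. If $x_2=1$ and $x_0>0$, then $u>0$, and again $e_2$ is eliminated.

A ballot that dominates $b$ must thus have $x_0=0$ and $x_2=1$. At most one of $e_0,e_1$ is ranked last, so it also has $x_1\ge v$. It differs from $b$ only by giving $e_1$ more points. This can change the outcome only by turning $T$ into something worse, so it does not dominate $b$. ∎

We now fix the manipulators' preferences. There are $2\ell+3$ *finalists*, namely $\bot$ and a pair $T_i,F_i$ for each *level* $i=0,\dots,\ell$. The first manipulator ranks them
$$T_\ell\succ F_\ell\succ T_{\ell-1}\succ F_{\ell-1}\succ\dots\succ T_0\succ F_0\succ\bot .$$
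All the other manipulators rank them
$$T_0\succ T_1\succ\dots\succ T_\ell\succ F_0\succ F_1\succ\dots\succ F_\ell\succ\bot .$$
The remaining candidates will never win and may be ranked anywhere.

For $k\ge2$, the manipulators unanimously prefer $T_j$ to $F_i$ iff $i\le j$, and they disagree about any two of the $T_i$. Read $T_i$ as true and $F_i$ as false, and treat $\bot$ as a further false value at level 0. On the pair $T_i,F_i$, the function $G$ is disjunction. Define
$$N_j(a)=G\bigl(F_j,\,G(a,T_j)\bigr).$$
For $i<j$, we have $N_j(T_i)=G(F_j,T_i)=F_j$ and $N_j(F_i)=N_j(\bot)=G(F_j,T_j)=T_j$. So $N_j$ negates a value from any lower level and delivers it at level $j$.

A *formula* is a complete binary tree of depth $n\ge1$ with $G$ at each internal node. Each leaf is labelled by a finalist or by a variable, and variables may repeat. The formula is given by a circuit that maps a path in $\{0,1\}^n$ to the label of its leaf. Here 0 selects the first argument of $G$, and each label has a single code of fixed length. Since $G(a,a)=a$, an incomplete tree can be padded without changing its value.

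**Lemma 7.** *Fix $k\ge3$ and any scoring rule, or $k=2$ and a scoring rule with $s_2>0$ for all sufficiently large $r$. From a formula we can construct in polynomial time an election such that:*

*(a) every equilibrium winner is the value of the formula under some assignment of values in $\{T_0,F_0,\bot\}$ to its variables;*

*(b) its value under any assignment of values in $\{T_0,F_0\}$ is an equilibrium winner.*

*For formulas without variables, this holds for every fixed $k\ge2$ and every scoring rule.*

**Proof:** We represent a bit by the presence of a flag. A Boolean circuit can then be evaluated by NAND instructions, with a fresh flag for each wire. Apply Lemmas 2 and 4 to the following program.

1. Run $n$ gates. After each one, copy $\hat e_1$ to a fresh flag and clear the gate's six flags. The copies record a path.
2. Compute the code of the label at the end of this path.
3. Clear every flag written so far and not yet cleared, except those holding the code.
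4. Run a fork. Omit this step if the formula has no variables.
5. Evaluate a circuit whose output flags are the finalists, leaving exactly one of them present. If the label is a finalist, leave that finalist. If it is a variable, leave $F_0$, $T_0$ or $\bot$ according as the fork removed $e_0$, $e_1$ or $e_2$.
6. Clear all flags other than the finalists that have not yet been cleared.

Consider a round that is not a CHOOSE. All plays from it reach the same set at the next CHOOSE, or the same winner if there is no further CHOOSE. Its stage game is thus constant, and any ballots form a solution.

At the fork, the set of remaining candidates depends only on the label, because step 3 has erased the path. Distinct labels give distinct sets. A Markov profile therefore assigns one winner to each label. For a finalist this is the finalist itself, and for a variable it is one of $T_0,F_0,\bot$. Applying Lemma 5 backwards through the gates proves (a).

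For (b), at least $R^4$ candidates remain at the fork, so we may assume that Lemma 6 applies. At the fork belonging to each variable, play a solution whose outcome is the assigned value. At the other forks, play anything. Then choose solutions at the gates, working backwards. ∎

## Three Manipulators

An instance of SUCCINCT 3-SAT is a circuit that maps each $w\in\{0,1\}^n$ to the three literals of a clause, with variables named in binary. Deciding whether these $2^n$ clauses are simultaneously satisfiable is NEXP-complete (Papadimitriou and Yannakakis 1986; see Papadimitriou 1994, Chapter 20).

**Theorem 1.** *For every scoring rule $X$ and every fixed number $k\ge3$ of manipulators, EQUILIBRIUM WINNER for $sequential(X)$ is NEXP-complete. It is NEXP-hard even on elections that have an equilibrium and in which only nine candidates can ever win.*

**Proof:** Membership is Lemma 1. Given an instance of SUCCINCT 3-SAT, we build a formula with $\ell=3$. Represent a literal $\neg v$ by $N_2(v)$ and a literal $v$ by $N_2(N_1(v))$. If we regard $v$ as true exactly when its value is $T_0$, both expressions give the truth value of the literal at level 2.

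Represent a clause whose literals have expressions $L_1,L_2,L_3$ by
$$N_3\bigl(G(G(L_1,L_2),L_3)\bigr).$$
This has value $T_3$ if the clause is violated and $F_3$ otherwise. Join the $2^n$ clauses by a complete binary tree of $G$ nodes. The whole formula has value $F_3$ if every clause is satisfied and $T_3$ otherwise.

The formula has depth at most $n+8$. The label at the end of a path can be computed in polynomial time from the given circuit. Lemma 7 therefore gives an election in polynomial time. This election has an equilibrium, only its nine finalists can win, and $F_3$ wins in some equilibrium iff the clauses are satisfiable. ∎

In the same election, $T_3$ wins in every equilibrium iff the clauses are unsatisfiable. The nondeterministic and deterministic time hierarchy theorems give the rest of the following corollary.

**Corollary 1.** *For every scoring rule and fixed $k\ge3$, EQUILIBRIUM WINNER is not in NP. For some $\varepsilon>0$, no deterministic algorithm solves it in time $O(2^{|I|^\varepsilon})$ on all inputs $I$. Deciding whether a given candidate wins in every equilibrium is coNEXP-complete.*

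## Two Manipulators

With two manipulators, the base rule starts to matter.

**Theorem 2.** *With two manipulators, EQUILIBRIUM WINNER is PSPACE-hard for every scoring rule, even on elections with a unique equilibrium winner. It is NEXP-complete if $s_2>s_r$ for all sufficiently large $r$, as is the case for veto and Borda.*

**Proof:** The second claim is proved exactly as Theorem 1, since Lemma 7 covers this case.

For the first, we reduce from the PSPACE-complete problem of evaluating $\forall x_n\exists x_{n-1}\cdots\forall x_2\exists x_1\,\varphi$, where $n$ is even. Rewrite this as
$$\neg\exists x_n\,\neg\exists x_{n-1}\cdots\neg\exists x_1\,\varphi .$$
Take $\ell=n$. Represent a complete assignment by $T_0$ if it satisfies $\varphi$ and by $F_0$ otherwise. Represent $\neg\exists x_j$ by $N_j(G(\cdot,\cdot))$, with one argument for each value of $x_j$. The resulting formula has depth $3n$ and no variables, and its labels are computable in polynomial time. Its value is $T_n$ iff the quantified formula is true. By Lemma 7, this value is the unique equilibrium winner. ∎

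Plurality is a real exception, because with two manipulators it has nothing that behaves like a fork.

**Theorem 3.** *With two manipulators, all solutions of a stage game of $sequential(plurality)$ have the same outcome. In this case EQUILIBRIUM WINNER is PSPACE-complete.*

**Proof:** Suppose first that the stage game has exactly two possible outcomes. If the manipulators disagree about them, the game is zero-sum, and all its pure Nash equilibria have the same outcome. If they agree, an undominated ballot must give the better outcome against some reply. The other manipulator can make that reply, so every solution gives the better outcome.

Now suppose there are at least three outcomes. List the candidates as $c_1,c_2,\dots$ by increasing sincere score, using the tie-breaking order for equal scores. One of the first three receives no extra vote, so only these three can be eliminated. They must therefore lead to distinct outcomes $o_1,o_2,o_3$.

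Eliminating $c_3$ requires one vote for $c_1$ and one for $c_2$. As this elimination is possible, one vote lifts $c_1$ above $c_3$, and hence above $c_2$. Write 1 and 2 for votes for $c_1$ and $c_2$, and 0 for any other vote. The stage game is:

| | 1 | 2 | 0 |
|---|---|---|---|
| **1** | $o_2$ | $o_3$ | $o_2$ |
| **2** | $o_3$ | $o_1$ | $o_1$ |
| **0** | $o_2$ | $o_1$ | $o_1$ |

Under the rankings $o_1\succ o_2\succ o_3$, $o_1\succ o_3\succ o_2$ and $o_2\succ o_3\succ o_1$, the only undominated row is 0, 2 and 1 respectively. If either manipulator has one of these rankings, the other's best response fixes the outcome.

Otherwise each manipulator has one of two types. Type A has $o_2\succ o_1\succ o_3$ and never plays the dominated row 2. Type B ranks $o_3$ first and never plays the dominated row 0.

- With two of type A, $(0,0)$ is not a Nash equilibrium, so the outcome is $o_2$.
- With two of type B, neither $(1,1)$ nor $(2,2)$ is a Nash equilibrium, so the outcome is $o_3$.
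- With one of each, A cannot play 1, as B would reply 2 and A would then prefer 0. So A plays 0, and B's best response fixes the outcome.

This proves the first claim. We can now compute $W(S)$ recursively. Evaluate $W(S\setminus\{c\})$ for each $c$ that can be eliminated, and then inspect the stage game. If any reachable stage game has no solution, there is no equilibrium. Otherwise the solutions together form one. The recursion has depth less than $m$ and uses polynomial space. Hardness is Theorem 2. ∎

A scoring rule is *pure* if, up to normalization, each vector arises from the previous one by inserting an entry. Once such a rule has $s_2>s_r$, it has this property for all larger $r$. Theorems 1 to 3 therefore classify the pure scoring rules completely for every fixed $k\ge2$. The problem is NEXP-complete in all cases except plurality with two manipulators, where it is PSPACE-complete.

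## Remembering Earlier Rounds

We can also let ballots depend on all the earlier ballots, while still requiring a solution of the stage game after every history. The winner that follows an elimination may then depend on the ballots that caused it. The next result shows that our NEXP-hardness for plurality and veto relies on the Markov restriction, unless PSPACE = NEXP.

**Theorem 4.** *Let the base rule be plurality or veto, with ballots that name a single candidate, and fix $k\ge2$. If strategies may depend on the whole history, EQUILIBRIUM WINNER is PSPACE-complete.*

**Proof:** The set $E(S)$ of equilibrium winners of a subgame depends only on the remaining candidates $S$. To compute it, first compute $E(S\setminus\{c\})$ for each $c$ that can be eliminated. Then enumerate the tables that assign to each of the $|S|^k$ ballot profiles a member of the appropriate set $E(S\setminus\{c\})$. The set $E(S)$ consists of the outcomes of the solutions of these tables. Each table has polynomial size and the recursion has depth less than $m$, so polynomial space suffices.

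For hardness, use the formula without variables from Theorem 2. Its election has gates but no fork. By backward induction with Lemma 5, every subgame has a unique equilibrium winner, which depends only on the remaining candidates. Allowing dependence on the history thus changes nothing. ∎

## Other Related Work

The closest game-theoretic work is that of Bag, Sabourian and Winter (2009). They take all voters to be strategic, and prove that Markov equilibrium winners lie in the top cycle for a broad class of repeated ballots. Davies, Narodytska and Walsh (2012) state without proof that it is PSPACE-complete to decide whether a manipulation can be guaranteed against arbitrary behaviour by the other voters. That is a different question from ours, and we do not use their statement. Fitzsimmons, Hemaspaandra and Hemaspaandra (2013) study manipulation with re-voting in two-round runoffs. Pavloff, Cazenave and Lang (2022) study games in which the voters take turns to remove a candidate, where the equilibrium outcome is easy to compute.

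For elimination without re-voting, Elkind and Lipmaa (2005) prove NP-hardness of manipulation for many hybrid rules. Boehmer, Bredereck and Peters (2022) study the complexity of finding the winners under all ways of breaking ties.

Several voting problems are known to reach PSPACE. They include manipulation with an interleaved preround (Conitzer and Sandholm 2003), online manipulation (Hemaspaandra, Hemaspaandra and Rothe 2012), and winner determination for Stable Voting (Dickey, Psomas and Terzoglou 2026). The closest complexity results concern equilibria. Cleveland, de Keijzer and Polukarov (2026) prove PSPACE-completeness for sequential primaries, in a model that also mixes strategic voters with voters whose behaviour is fixed. Elkind (2026) proves it for plurality elections in which voters cast restricted ballots one after another.

Our proof draws on several older ideas. Letting a single ballot steer an elimination through a tie goes back to Bartholdi and Orlin (1991). Building prescribed pairwise margins from almost cancelling votes is due to McGarvey (1953), and was used for Borda elimination by Narodytska, Walsh and Xia (2011). Lemma 3 is in the spirit of approximately min-wise independent permutations (Broder et al. 2000; Indyk 2001), and its second step is the standard method of conditional expectations. Obtaining NEXP-hardness by forcing answers to ignore their context is familiar from multi-prover proof systems (Babai, Fortnow and Lund 1991).

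## Conclusions

We have studied scoring elimination rules in which the voters vote again in every round. With three manipulators among sincere voters, deciding who can win in a pure Markov equilibrium with undominated ballots is NEXP-complete for every scoring rule. Two manipulators suffice for veto and Borda. For the exhaustive ballot, two manipulators give a PSPACE-complete problem.

The limits of these results suggest three questions. First, our construction needs sincere voters. What is the complexity when every voter is strategic? Second, the NEXP-hardness concerns which winners are possible in equilibrium. For finding just one equilibrium winner, we have proved only PSPACE-hardness. One of the two solutions of a fork is also a coordination failure. What happens under refinements that exclude such failures, or with mixed strategies? Third, these are worst case results, and the elections we build are very large, though of polynomial size. How hard is it to reason about equilibria in the small elections that committees actually hold?
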